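# Exponential escape times for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

### The price of normalizing without whitening

**Abstract.** Gradient descent from a random starting point is the default method for non-convex learning problems with strict saddle points. It can take exponential time on functions built for that purpose, but it has been proved efficient on a growing list of standard learning objectives. We show that the exponential slowdown also occurs for a standard objective: the skewness of one batch-normalized linear unit, a classical criterion in Independent Component Analysis and tensor decomposition. We give explicit $d$-dimensional instances with polynomially bounded condition number and inverse-polynomial source skewness. With high probability, the unit approaches none of the sources during the first $2^{\Omega(d)}$ gradient steps. This holds for every stepsize schedule below the usual smoothness threshold. On whitened data the same method converges in polynomial time, so whitening can be exponentially faster than variance normalization alone.

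## 1 INTRODUCTION

Many learning problems are non-convex and still have a benign landscape, in which the relevant local optima are solutions and the saddle points are strict. This geometry is a common explanation for the success of gradient descent (GD).

The geometry alone gives no useful bound on the running time, since a trajectory may pass ever closer to a sequence of saddle points. Added noise removes this danger. To our knowledge, however, it has not been shown that the danger is present in a standard learning objective. We first review what is known.

### 1.1 Related work

**Escaping saddle points.** Randomly initialized GD avoids strict saddles almost surely (Lee et al., 2016), and perturbed GD escapes them in polynomial time (Ge et al., 2015; Jin et al., 2017). The work closest to ours is Du et al. (2017), who prove an exponential lower bound for unperturbed GD. Their function is assembled from quadratic pieces by splines and a Whitney extension, and they ask which structured classes avoid the slowdown. We use their central mechanism: the wait at one saddle contracts the escape directions of later ones. Such geometric slowing, and the use of symmetry to protect saddle connections, are classical for heteroclinic cycles (May and Leonard, 1975; Guckenheimer and Holmes, 1988).

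**Random initialization on structured problems.** Polynomial rates without noise are known for matrix square roots (Jain et al., 2017), phase retrieval (Chen et al., 2019), orthogonal dictionary learning (Gilboa et al., 2019) and matrix factorization (Ye and Du, 2021). These results could suggest that the slowdown needs the freedom to design the landscape.

**Independent Component Analysis (ICA).** Global analyses of ICA and tensor decomposition usually start by whitening the data (Anandkumar et al., 2014; Belkin et al., 2018). Normalized cumulants can also be optimized directly on the raw data (Shalvi and Weinstein, 1990; Zarzoso and Comon, 2010). The speed of gradient methods then depends on the mixing matrix, which motivated equivariant algorithms (Cardoso and Laheld, 1996). We are not aware of an earlier superpolynomial lower bound for this dependence.

### 1.2 Contribution and organization

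We study the following question:

> *Can saddle points delay randomly initialized gradient descent for exponential time on a standard learning problem that is solvable in polynomial time?*

We show that they can. In our setting the form of the landscape is fixed by the problem. We choose only the mixing matrix and the third moments of the sources.

Section 2 introduces the model. Section 3 records the polynomial rate on whitened data. Section 4 states the exponential lower bound and gives the instance. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Assumptions on the data

**Assumption 1** (ICA model). The input is $\mathbf x=\mathbf A\boldsymbol\xi$, where $\mathbf A\in\mathbb R^{d\times d}$ is invertible. The sources $\xi_a$ are independent, with mean $0$, variance $1$ and skewness $\gamma_a:=\mathbf E\xi_a^3>0$.

We write $\mathbf S=\mathbf A\mathbf A^\top$ for the covariance matrix, $\kappa$ for its condition number, and $\Gamma=\gamma_{\max}/\gamma_{\min}$. Any values $\gamma_a\in(0,1]$ are realized by uniformly bounded two-point distributions.

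### 2.2 The normalized unit

With population statistics, Batch Normalization (Ioffe and Szegedy, 2015) replaces the weights $\mathbf w$ by $\mathbf w/(\mathbf w^\top\mathbf S\mathbf w)^{1/2}$ (Kohler et al., 2019). Put $\mathbf u=\mathbf A^\top\mathbf w$. The skewness of the normalized output is
$$
f(\mathbf w)=\frac{\mathbf E(\mathbf w^\top\mathbf x)^3}{(\mathbf w^\top\mathbf S\mathbf w)^{3/2}}=\frac{N}{D^{3/2}},\qquad N=\sum_a\gamma_au_a^3,\quad D=\sum_au_a^2. \tag{1}
$$
The same quotient arises in the method of moments for latent variable models (Anandkumar et al., 2014). The goal is to recover one source, so we measure progress by the largest correlation with a source,
$$
\operatorname{corr}(\mathbf w)=\max_a|u_a|/\sqrt D.
$$

We draw $\mathbf w_0$ uniformly from the unit sphere. Since $f$ is odd, we flip its sign if $f(\mathbf w_0)<0$. We then run GD on $-f$:
$$
\mathbf w_{t+1}=\mathbf w_t+\eta_t\nabla f(\mathbf w_t),\qquad 0<\eta_t\le 1/L,\qquad L:=36\kappa\gamma_{\max}. \tag{2}
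$$

**Lemma 1** (Smoothness). *We have $\|\nabla^2f(\mathbf w)\|\le L$ for $\|\mathbf w\|\ge1$. The iterates satisfy $1\le\|\mathbf w_t\|^2\le19/18$ and*
$$
f(\mathbf w_{t+1})\ge f(\mathbf w_t)+\tfrac{\eta_t}{2}\|\nabla f(\mathbf w_t)\|^2.
$$

## 3 WHITENED INPUTS

We begin with the easy case, as a reference point. It follows from the usual argument for the tensor power method, and we do not claim it as new.

**Proposition 1** (Convergence rate after whitening). *Let $\mathbf S=\mathbf I$, $\eta_t=1/L$ and $0<\epsilon<1/2$. With probability at least $1-\epsilon$, we have $\operatorname{corr}(\mathbf w_t)\ge1-\epsilon$ after $O(\Gamma d^{5/2}\epsilon^{-1}\log(\Gamma d/\epsilon))$ steps.*

By analogy with convex optimization, one might expect that omitting the whitening costs a further factor polynomial in $\kappa$. The next section shows that this is false.

## 4 UNWHITENED INPUTS

### 4.1 Global structure of the objective

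Whitening is a linear change of variables, so it preserves the type of every critical point. The following description is standard (Anandkumar et al., 2014).

**Lemma 2.** *Let $\mathbf w$ be a unit critical point with $f(\mathbf w)>0$. Either $\operatorname{corr}(\mathbf w)=1$, or $\nabla^2f(\mathbf w)$ has an eigenvalue of at least $3\gamma_{\min}/(\kappa\sqrt d)$.*

Since $f$ increases along (2), every local maximum that GD can reach recovers a source.

### 4.2 Lower bound

**Theorem 1** (Exponential escape time). *There is an absolute constant $c>0$ such that, for every $\ell\ge1$, the following holds with some constant $C_\ell$. For all sufficiently large $d\equiv2\pmod 6$, there is an explicit instance of Assumption 1 with*
$$
\kappa\le d^{C_\ell},\qquad d^{-C_\ell}\le\gamma_a\le1
$$
*on which, with probability at least $1-d^{-\ell}$ over $\mathbf w_0$, every run of (2) satisfies*
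$$
\operatorname{corr}(\mathbf w_t)\le0.9\qquad\text{for all }t\le2^{cd}.
$$

The stepsizes may depend arbitrarily on the instance and on the iterates. Table 1 places the result in context.

| Objective | Steps of randomly initialized GD | Reference |
|---|---|---|
| Spline built for the purpose | $2^{\Omega(d)}$ | Du et al. (2017) |
| ICA, whitened | $\mathrm{poly}(d,\Gamma)$ | Proposition 1 |
| ICA, unwhitened, $\kappa,\Gamma\le\mathrm{poly}(d)$ | $2^{\Omega(d)}$ | Theorem 1 |

*Table 1: Time to reach a solution without added noise.*

### 4.3 The hard instance

Let $d=6n+2$. Fix a large integer $C$, and take $n$ large in terms of $C$. Set
$$
b=n^{-C},\quad g=b^C,\quad\theta=g^C,\quad\mu=\theta^C,
$$
$$
K=\mu^{-C},\quad K_X=K^C,\quad K_Y=K_X^{-C},\quad K_Z=K_Y^C,
$$
and put $h=1-g$ and $m_i=h^{3i}$.

We index the coordinates of $\mathbf w$ by $d$ *variables*. Each variable $v$ has a speed $K_v$ and is defined by $v=\sqrt{K_v}\,w_v$. Below, $i=1,\dots,n$.

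| Variable | $X$ | $y_2,\dots,y_n,\ s_i^+,\ s_i^-$ | $\alpha_i$ | $\beta_i$ | $z_i$ | $Y$ | $Z$ |
|---|---|---|---|---|---|---|---|
| Speed | $K_X$ | $K$ | $1/\mu$ | $1/(4\mu)$ | $\theta/\mu$ | $K_Y$ | $K_Z$ |

With $y_{n+1}=0$, define the linear forms
$$
y_1=Y-b\sum_{k\ge2}y_k,\qquad J_i=10\sqrt\mu\,\alpha_i+\mu^2(s_i^++s_i^-),
$$
$$
\sigma_i=\tfrac12(y_i+hy_{i+1})+z_i,\qquad\delta_i=\alpha_i+\beta_i,\qquad\sigma_i^\pm=\sigma_i\pm\delta_i,
$$
$$
\omega=\mu Y+Z,\qquad p=2X,\qquad q=\omega-X.
$$
The map $\mathbf w\mapsto\mathbf u=\mathbf A^\top\mathbf w$ has the following coordinates. There are two *launch* sources, and six sources at each *site* $i$.

| Coordinates of $\mathbf u$ | Skewness |
|---|---|
| $p,\ q$ | $\mu$ |
| $(\sqrt{m_i}\,y_i\pm J_i)/\sqrt2$ | $\sqrt{2/m_i}$ |
| $(\sqrt\mu\,\sigma_i^+\pm s_i^+)/\sqrt2$ and $(\sqrt\mu\,\sigma_i^-\pm s_i^-)/\sqrt2$ | $\sqrt{2/\mu}$ |

The variables can be recovered from $\mathbf u$ by substitution, with polynomially bounded coefficients. Hence $\|\mathbf A\|$, $\|\mathbf A^{-1}\|$ and $\Gamma$ are polynomial in $n$. Dividing all $\gamma_a$ by $\gamma_{\max}$ does not change the set of runs of (2), so we work with the values in the table. They give
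$$
\begin{aligned}
N&=\mu(p^3+q^3)+\sum_i\Big[m_iy_i^3+3y_iJ_i^2+\sum_\pm\big(\mu(\sigma_i^\pm)^3+3\sigma_i^\pm(s_i^\pm)^2\big)\Big],\\
D&=p^2+q^2+\sum_i\Big[m_iy_i^2+J_i^2+\sum_\pm\big(\mu(\sigma_i^\pm)^2+(s_i^\pm)^2\big)\Big].
\end{aligned} \tag{3}
$$

## 5 CONCLUSION

Exponentially slow escape from saddle points occurs in a classical learning problem with polynomially bounded parameters. In this problem, normalizing the output of a unit does not replace decorrelating its inputs.

The result is a worst-case statement about population gradients in exact arithmetic. The instance has exact symmetries, and its polynomial condition number has a large exponent. Sources of equal skewness and the kurtosis criterion remain open.

# Appendix

## A BASIC FACTS AND WHITENED ANALYSIS

**Proof of Lemma 1.** Let $\mathbf v=(\gamma_au_a^2)_a$. At a unit vector $\mathbf u$, the Hessian of $N/D^{3/2}$ with respect to $\mathbf u$ is
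$$
6\operatorname{diag}(\gamma_au_a)-9(\mathbf v\mathbf u^\top+\mathbf u\mathbf v^\top)+N(15\mathbf u\mathbf u^\top-3\mathbf I). \tag{4}
$$
Its norm is at most $36\gamma_{\max}$. Homogeneity and the chain rule give the bound $L$.

Scale invariance gives $\nabla f(\mathbf w)\perp\mathbf w$. The segment traversed by each step therefore stays in $\{\|\mathbf w\|\ge1\}$, and Taylor's formula gives the ascent inequality. Since $0\le f\le\gamma_{\max}$ along the run,
$$
\|\mathbf w_t\|^2=1+\sum_{k<t}\eta_k^2\|\nabla f(\mathbf w_k)\|^2\le1+2\gamma_{\max}/L\le19/18.\qquad\square
$$

**Proof of Lemma 2.** At a critical point, $\gamma_au_a=N/D$ on the support $I$ of $\mathbf u$. Thus $f=(\sum_{a\in I}\gamma_a^{-2})^{-1/2}\ge\gamma_{\min}/\sqrt d$. If $|I|=1$, then $\operatorname{corr}=1$. Otherwise, by (4), a direction supported on $I$ and orthogonal to $\mathbf u$ has curvature $3f/D$. In the coordinates $\mathbf w$, its curvature is at least $3f/\kappa$. $\square$

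**Proof of Proposition 1.** We may take $\mathbf u=\mathbf w$. Put $r_a=\gamma_au_a$, $\lambda=N/D$ and $\tau=3\eta_tD^{-3/2}$. The update is
$$
r_a\leftarrow r_a\big(1+\tau(r_a-\lambda)\big),\qquad\text{with }|\tau(r_a-\lambda)|\le1/6.
$$
A coordinate of a uniform unit vector lies in $[-a,a]$ with probability at most $a\sqrt d$. So with probability at least $1-\epsilon$, all initial values $|r_a|$ and $|r_a-r_{a'}|$, $a\ne a'$, exceed $\Delta_0=\epsilon\gamma_{\min}d^{-5/2}$.

Let $r_1>0$ be the largest. Since $\lambda$ is a weighted average of the $r_a$, the value $r_1$ does not decrease. Signs are preserved. If $r_a\ge0$, the gap $r_1-r_a$ is multiplied by $1+\tau(r_1+r_a-\lambda)\ge1$. Hence all gaps $r_1-r_a$ stay above $\Delta_0$.

Each step therefore multiplies $|u_a/u_1|$ by at most $1-\frac67\tau\Delta_0$, where $\tau\ge1/(14\gamma_{\max})$. Initially this ratio is at most $\gamma_{\max}/\Delta_0$, and the bound follows. $\square$

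## B LOWER BOUND ANALYSIS

### B.1 Proof sketch

Site $i$ carries a saddle point at which only the terms in $y_i$ survive in (3). Its value is $f_i:=m_i^{-1/2}$. The launch sources steer a typical initialization to the first saddle.

A chain of $n$ saddles with polynomially bounded $\Gamma$ requires neighboring saddles of nearly equal value, joined by a nearly level path. Such a path comes from the matrix
$$
\mathbf B=\begin{pmatrix}y_i&s/\sqrt2\\ s/\sqrt2&y_{i+1}\end{pmatrix},\qquad
\begin{aligned}\operatorname{tr}\mathbf B^3&=y_i^3+y_{i+1}^3+\tfrac32(y_i+y_{i+1})s^2,\\ \operatorname{tr}\mathbf B^2&=y_i^2+y_{i+1}^2+s^2.\end{aligned} \tag{5}
$$
The quotient $\operatorname{tr}\mathbf B^3/(\operatorname{tr}\mathbf B^2)^{3/2}$ is maximal on the whole circle of rank-one projections. When $z_i+\delta_i=0$, the objective (3) contains this ridge, with $s=s_i^+$. The factor $h$ tilts it slightly towards site $i+1$.

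While GD waits at site $i$, the offset $z_i$ relaxes and closes the ridge. The variable $\alpha_i$ acts as a timer that reopens it. Meanwhile all later timers contract, so the waiting times grow geometrically.

### B.2 Preliminaries

**Notation.** The symbol $O_b(\cdot)$ hides a factor $b^{-O(1)}$ whose exponent does not depend on $C$. We use $O_g$, $O_\mu$ and $O_K$ in the same way, the last one hiding $K^{O(1)}$. The symbol $o(1)$ refers to $n\to\infty$. Write $\mathbf y=(y_1,\dots,y_n)$.

We call $X$, $y_2,\dots,y_n$ and the $s_k^\pm$ *fast* variables, and the $\alpha_k,\beta_k,z_k$ *slow* variables.

**The initial event.** We assume $|w_X|\ge b$ at $t=0$. This fails with probability at most $b\sqrt d$, which is below $d^{-\ell}$ for large $C$. On this event, $N=(7+o(1))\mu X^3$ and $D=(5+o(1))X^2$ initially. Thus $w_X\ge b$ at $t=0$, and $f\ge\mu/2$ at all steps.

**Dynamics.** Put $\lambda=N/D=f\sqrt D$ and $\tau=3\eta_tD^{-3/2}$. Then (2) reads
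$$
v\leftarrow v+\tau K_vG_v,\qquad G_v:=\tfrac13\partial_vN-\tfrac\lambda2\partial_vD.
$$
With $F_0^\pm=0$, define
$$
H_k=J_k(2y_k-\lambda),\qquad F_k^\pm=\mu\sigma_k^\pm(\sigma_k^\pm-\lambda)+(s_k^\pm)^2,\qquad R=\mu q^2-\lambda q,
$$
$$
Q_k=m_ky_k(y_k-\lambda)+J_k^2+\tfrac12(F_k^++F_k^-)+\tfrac h2(F_{k-1}^++F_{k-1}^-).
$$
Differentiating (3) gives
$$
\begin{aligned}
G_{y_k}&=Q_k-bQ_1\quad(k\ge2), & G_{s_k^\pm}&=s_k^\pm(2\sigma_k^\pm-\lambda)+\mu^2H_k,\\
G_{\alpha_k}&=10\sqrt\mu H_k+F_k^+-F_k^-, & G_{\beta_k}&=F_k^+-F_k^-,\\
G_{z_k}&=F_k^++F_k^-, & G_X&=\mu(2p^2-q^2)-\lambda(5X-\omega),\\
G_Y&=Q_1+\mu R, & G_Z&=R.
\end{aligned} \tag{6}
$$
Euler's identity $\sum_vvG_v=0$ becomes
$$
-YQ_1=\omega R+\sum_{v\text{ fast}}vG_v+\sum_k\Big[10\sqrt\mu\,\alpha_kH_k+\sum_\pm(z_k\pm\delta_k)F_k^\pm\Big]. \tag{7}
$$

**Time.** We assign the *duration* $\tau\lambda$ to each step, and *time* means accumulated duration. A prime denotes the increment in one step divided by its duration. Thus $v'=K_vG_v/\lambda$.

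Since $D\ge\lambda_{\min}(\mathbf S)$ and $\lambda_{\max}(\mathbf S)\ge K_X$, the stepsize bound gives
$$
\tau\lambda\le\tau\gamma_{\max}\sqrt D\le1/K_X. \tag{8}
$$
So a step changes each variable other than $X$ by $O_K(\sqrt D/K_X)$. When $f=O(1)$, it changes $X$ by $O(\sqrt{\mu D})$.

We prove the bounds within each phase by induction over its steps. These small increments justify the continuity arguments below. By changing stepsizes after step $2^{cd}$, we may assume that time tends to infinity.

**Calm steps.** Let $\rho=\max_{v\text{ fast}}|G_v|/\lambda^2$, and call a step *calm* if $\rho\le\mu^3$. By Lemma 1, a step increases $f$ by at least
$$
\tfrac32D^{-3/2}\tau\sum_vK_vG_v^2\ \ge\ \tfrac32f^3K\rho^2\cdot\tau\lambda. \tag{9}
$$
Since $f\le\gamma_{\max}$, we obtain
$$
\text{once }f\ge\tfrac12,\text{ the steps that are not calm have total duration at most }K^{-1/2}. \tag{10}
$$

**Rescaling.** The equations $v'=K_vG_v/\lambda$ are homogeneous. Where indicated, we rescale the state after every step so that $Y$ equals $1$ or $b$. In those phases, (6) shows that $|Y'/Y|$ and $|Z'/Y|$ are at most $\sqrt{K_Y}$. The resulting drift is smaller than all error terms below, and we absorb it into them. The rescaling factor is at most polynomial in $n$, because the unscaled $D$ is at least $\lambda_{\min}(\mathbf S)$.

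### B.3 Growth and contraction of the timers

The following quantity is always computed without rescaling:
$$
W_k^2:=\mu\alpha_k^2+4\mu\beta_k^2+\big((s_k^+)^2+(s_k^-)^2\big)/K.
$$
If $W_k\le\exp(-K)$, the rescaled $\alpha_k,\beta_k,s_k^\pm$ are all at most $\mu^2$ in absolute value.

**Lemma 3.** *Over any run of steps, $W_k$ grows at exponential rate at most $K^2$ per unit time. Suppose that $2\sigma_k+3|\delta_k|\le\lambda/2$ during the run. Then the rate is at most $401$ if $y_k\le3\lambda/2$, and at most $-1/10$ if $y_k\le\lambda/4$.*

*Proof.* Drop the index $k$, and let $v$ range over $\alpha,\beta,s^+,s^-$. One step adds $2\tau\sum vG_v+\tau^2\sum K_vG_v^2$ to $W^2$. We have
$$
F^+-F^-=2\mu\delta(2\sigma-\lambda)+(s^+)^2-(s^-)^2.
$$
All variables are $O_\mu(\lambda)$, so $|G_v|=O_\mu(\lambda\sqrt K\,W)$. By (8), the second-order term is $o(\tau\lambda W^2)$. This also proves the rate $K^2$.

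For the other two claims, (6) gives
$$
\sum vG_v=J^2(2y-\lambda)+2\mu\delta^2(2\sigma-\lambda)+\sum_\pm(s^\pm)^2(2\sigma\pm3\delta-\lambda).
$$
Let $\Sigma=(s^+)^2+(s^-)^2$. If $y\le3\lambda/2$, the right side is at most $2\lambda J^2-\lambda\Sigma/2\le400\lambda W^2$. If $y\le\lambda/4$, it is at most $-\frac\lambda2(J^2+2\mu\delta^2+\Sigma)\le-\frac\lambda8W^2$. $\square$

We now define the state on which the main induction runs. Put $b_1=1$, and $b_i=b$ for $i\ge2$. At site $i$ we rescale so that $Y=b_i$. Let $\hat\sigma_k$ be the value that $\sigma_k$ would take at $\mathbf y=\mathbf e_i$, and let $M_k$ be the following norm of $(\alpha_k,\beta_k)$:
$$
\hat\sigma_k=z_k+\tfrac12\mathbf 1_{k=i}+\tfrac h2\mathbf 1_{k=i-1},\qquad M_k=\max\Big\{|\delta_k|,\ \tfrac12\sqrt{\alpha_k^2+4\beta_k^2}\Big\}.
$$

**Definition.** A calm step with $Y>0$ is an *arrival at site $i$ with depth $E$* if the following hold.

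* **(A1)** $|\lambda-1|$, $\|\mathbf y-\mathbf e_i\|$, $|p|$ and $|q|$ are at most $0.1$. Moreover $\omega^2\le i\mu/b$, and all $|s_k^\pm|\le\mu^{3/2}$.
* **(A2)** For $k<i$, we have $\hat\sigma_k\ge-1$ and $\hat\sigma_k+M_k\le\frac12-\frac g4$.
* **(A3)** $W_k\le\exp(-E)$ for $k\ge i$. Moreover $|\hat\sigma_i|\le0.6$, and $|\hat\sigma_k|\le0.1$ for $k>i$.

### B.4 From the random start to the first saddle

**Lemma 4.** *The trajectory arrives at site $1$ with depth $K_X$.*

*Proof.* Call the variables other than $X,Y,Z$ *inner*, and let $U^2=D-p^2-q^2$. This is a positive definite quadratic form in $Y$ and the inner variables, each of which is $O_\mu(U)$.

For fixed $Y$, the form is minimized at $v=Yv^*$. This point is given by $\alpha_k=\beta_k=s_k^\pm=\sigma_k=0$ for all $k$, and $m_ky_k=bm_1y_1$ for $k\ge2$. In particular $y_1^*=1-O(nb^2)$, and $y_k^*=O(b)$ for $k\ge2$. Put
$$
V^2=\sum_{v\text{ inner}}(v-Yv^*)^2/K_v.
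$$

*(i) Damping.* This phase is not rescaled, and lasts while $X\ge X_1:=\sqrt{K_XK_Y}$. The induction hypothesis is $V+|Y|\le K_X^{-1/3}X$. It implies $\lambda=(7/5+o(1))\mu X$, and (6) gives
$$
\mu K_YX\le Y'\le2\mu K_YX. \tag{11}
$$
For inner variables, $v'=-\frac12K_v\partial_vU^2+O_K(U^2/X)$. The linear part is a gradient step on $U^2/2$, and it contracts $V$ at rate at least $1/K$. Using $U=O_K(V+|Y|)$, $|Y|\le2\sqrt{K_Y}$ and (11), we get
$$
V'\le-\frac{V}{2K}+O_K\big(\sqrt{K_Y/K_X}\big). \tag{12}
$$

During the first $K_X^2$ time units, $w_Y$ and $w_Z$ move by $o(b^2)$. By (12), the norm of the inner part of $\mathbf w$ increases by at most $o(b^2)$. Since $\|\mathbf w\|\ge1$, we keep $w_X\ge b/2$. So the hypothesis persists, and the phase lasts at least $K_X^2$.

From then on, (12) gives $V=O_K(\sqrt{K_Y/K_X})$. Hence $V+|Y|\le3\sqrt{K_Y}$, and the hypothesis persists to the end of the phase.

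By (11), the phase ends within time $K_Y^{-2}$, during which $w_Z$ still moves by $o(b^2)$. At its end, $w_X$ and the inner part of $\mathbf w$ are $o(b)$. Thus $w_Y^2$ has increased by at least $b^2/2$. Since $w_Y$ is increasing, it follows that $w_Y\ge b/2$.

The contraction in Lemma 3 applies throughout this phase. At its end, all $W_k\le\exp(-K_X^2/10)$.

*(ii) Removing $X$.* Rescale to $Y=1$. Now $X\le2\sqrt{K_X}/b$, $\omega=(1+o(1))\mu$, and $v-v^*=O_K(K_X^{-1/2})$ for inner $v$.

As long as $v-v^*=o(\mu)$, the contributions $N_1,D_1$ of the sites to $N,D$ are both $1+o(1)$. For $X\ge b$, expanding (6) gives
$$
\begin{aligned}
DG_X&=\mu pq(p+2q)(p-q)+\mu D_1(2p^2-q^2)-N_1(2p-q)\\
&\le-10\mu^2X^3+8\mu X^2-4X\ \le\ -\mu^2X^3.
\end{aligned}
$$
Since $D\lambda=N=O_b(X^3)$, we get $X'\le-K_X/O_\mu(1)$. So $X$ enters $[b/2,b]$ within time $O_\mu(K_X^{-1/2})$. Inner variables have $|v'|=O_K(1)$, so $v-v^*$ remains $O_K(K_X^{-1/2})$. At the end, $f\ge1-O(nb^2)$.

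*(iii) Settling.* Continue until the first calm step. By (10), the slow variables move by $o(\mu)$. By Lemma 3, all $W_k$ stay below $\exp(-K_X)$ during (ii) and (iii).

By (3), the bound $f\ge1-O(nb^2)$ forces some $y_k\ge(1-O(nb^2))\sqrt D$. By continuity this is always $y_1$. Then $Y=1$ gives $\sqrt D=1+o(1)$, and (A1) follows. Finally $\hat\sigma_k=O(b)$ for all $k$, because this holds at $v^*$. This gives (A3), and (A2) is empty. $\square$

### B.5 Waiting at a saddle

The dynamics is invariant under the reflection
$$
(\alpha_i,\beta_i,s_i^+,s_i^-)\mapsto-(\alpha_i,\beta_i,s_i^-,s_i^+).
$$
At site $i$, write $\chi=z_i+\delta_i$.

**Lemma 5.** *Suppose the trajectory arrives at site $i<n$ with depth $E\ge K_X$. Then $\|\mathbf y-\mathbf e_i\|$, $|\lambda-1|$, $|p|$ and $|q|$ remain $O_b(\sqrt\mu)$, either forever or until a step that we call the release. The release occurs at least $E/500$ time units after the arrival. Up to the reflection, it satisfies:*

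* **(R1)** $f\ge f_i-\sqrt\mu$, $\ \omega^2\le i\mu/b+O(n\mu)$, all $|s_k^\pm|\le\mu^{3/2}$, and $s_i^+>0$.
* **(R2)** $-\theta\le\chi\le0$, $\ \delta_i=\frac12+o(1)$, and $|\beta_i|\le\alpha_i/40$.
* **(R3)** $|\hat\sigma_k|+M_k\le2\theta$ for $k\ne i$, and $W_k\le\exp(-E-E/5000)$ for $k>i$.

*Proof.* The induction hypothesis is that all slow variables are at most $4$ in absolute value, and all $|s_k^\pm|\le\mu^{3/2}$.

*(i) The fast variables are trapped.* We use the identity
$$
p^2+q^2=\tfrac45\omega^2+\tfrac15(5X-\omega)^2.
$$
At the arrival, calmness gives $5X-\omega=O(\mu)$. Then (7) gives $Q_1=O_b(\mu)$, and (6) gives $Q_k=O_b(\mu)$ for all $k$. Together with (A1) and $Y=b_i$, this yields $\|\mathbf y-\mathbf e_i\|=O_b(\mu)$.

Let $P=p^2+q^2+\sum_{k\ne i}m_ky_k^2$, and let $\omega_0$ be the value of $\omega$ at the arrival. We have shown that initially $P=\frac45\omega_0^2+o(\mu)$. While $P\le\mu^{0.8}$, the constraint $Y=b_i$ gives $y_i=1+O_b(\sqrt P)$, and (3) gives
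$$
f/f_i=1-\frac{3P}{2m_i}+O(n\mu).
$$
Since $f$ does not decrease,
$$
\tfrac45\omega^2\le P\le\tfrac45\omega_0^2+O(n\mu)=O_b(\mu).
$$
So $P$ never reaches $\mu^{0.8}$. This proves the claims about $\mathbf y,\lambda,p,q,f$ and $\omega$.

*(ii) The slow equations.* Put $c_k=1-2\hat\sigma_k$. By (i) and (6),
$$
\begin{aligned}
\alpha_k'&=\pm100\alpha_k-2c_k\delta_k+O_b(\sqrt\mu),\\
\beta_k'&=-\tfrac12c_k\delta_k+O_b(\sqrt\mu),\\
\hat\sigma_k'&=2\theta\big(-\hat\sigma_k(1-\hat\sigma_k)+\delta_k^2+O_b(\sqrt\mu)\big).
\end{aligned} \tag{13}
$$
The sign is $+$ for $k=i$ and $-$ otherwise.

If $\hat\sigma_k+|\delta_k|\le\frac12-\theta$, then $\lambda-2\sigma_k^\pm\ge\theta$. Since $\mu^2H_k=O(\mu^{5/2})$, the update (6) then preserves $|s_k^\pm|\le\mu^{3/2}$. We will see that each site satisfies either this condition or $W_k\le\exp(-K)$ until the release.

*(iii) Earlier sites.* Let $k<i$ and drop the index. Without the error terms, the vector field in (13) satisfies, for $0<c\le5$,
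$$
\tfrac12(\alpha^2+4\beta^2)'=-100\alpha^2-2c\delta^2\le-\tfrac c{10}(\alpha^2+4\beta^2),\qquad\delta'=-100\alpha-\tfrac52c\delta.
$$
If $M=|\delta|$, then $|\delta|\ge|\beta|$, and hence $\alpha\delta\ge0$. So this linear field contracts the norm $M$ at rate $c/10$. By (8), the discretization error is negligible. While $g/4\le c\le5$, we therefore have
$$
M'\le-gM/40+O_b(\sqrt\mu).
$$

During the first $\theta^{-1/2}$ time units, $\hat\sigma$ moves by $O(\sqrt\theta)$. By (A2), we keep $\hat\sigma+M\le\frac12-\frac g8$. By the end of this period $M\le\mu^{1/3}$, and this bound persists. Afterwards (13) drives $\hat\sigma$ towards zero at rate at least $\theta/2$. From time $\theta^{-2}$ on, $|\hat\sigma|\le\theta$.

*(iv) The current and later sites.* For $k\ge i$, Lemma 3 gives $W_k\le\exp(-E+K^3)\le\exp(-K)$ during the first $\theta^{-2}$ time units. By (13), $|\hat\sigma_k|\le\theta$ at the end of this period.

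For $k>i$, equation (13) keeps $|\hat\sigma_k|\le0.1$ from the arrival on, and $|\hat\sigma_k|\le\theta$ after that period. Thus $W_k$ contracts at rate $1/10$ throughout the wait.

From now on drop the index $i$. While $|\alpha|<\theta$, equation (13) preserves $|\beta|\le2\theta$ and $|\hat\sigma|\le\theta$. In this period $W_i$ grows at rate at most $401$. So $|\alpha|$ needs time at least $(E-K^3-K)/401\ge E/500$ to reach $\theta$. If it never does, the wait lasts forever and we are done.

*(v) Release.* Otherwise, by the reflection, assume that $\alpha$ reaches $+\theta$. While $|\hat\sigma|\le0.01$ and $|\beta|\le2\alpha$, equation (13) gives
$$
90\alpha\le\alpha'\le110\alpha,\qquad|\beta'|\le2\alpha.
$$
Hence $|\beta|\le2\theta+(\alpha-\theta)/45$.

Define the release as the first step with $\hat\sigma+\delta\ge\frac12-\theta$. It occurs within time $\log(1/\theta)$, so $\hat\sigma=o(1)$ throughout. Since $\chi=\hat\sigma+\delta-\frac12$, we obtain (R2). Parts (iii) and (iv) give (R3), and the induction hypothesis has been preserved.

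It remains to prove $s^+>0$. The growth of $\alpha$ takes time $\Omega(1)$, so by (10) it includes a calm step before the release. There $\lambda-2\sigma^+>0$ and $\mu^2H\ge9\theta\mu^{5/2}>|G_{s^+}|$. By (6), $s^+>0$ at that step. The update
$$
s^+\leftarrow\big(1+\tau K(2\sigma^+-\lambda)\big)s^++\tau K\mu^2H \tag{14}
$$
has a positive multiplier by (8). It therefore preserves $s^+>0$ as long as $H>0$. $\square$

### B.6 Passing to the next saddle

**Lemma 6.** *The release in Lemma 5 is followed by an arrival at site $i+1$ with depth $(1+10^{-4})E$.*

*Proof.* Keep $Y=b_i$, and write $s=s_i^+$ and $\Delta=y_i+hy_{i+1}-\lambda$. Then $2\sigma_i^+-\lambda=\Delta+2\chi$. The induction hypothesis has four parts:

* At most one time unit has passed since the release.
* $|\chi|\le3\theta$.
* Every slow variable is within $\sqrt\theta$ of its value at the release.
* Every $s_k^\pm$ other than $s$ is at most $\mu^{3/2}$ in absolute value.

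*(i) Confinement to the ridge.* Call an index $k\notin\{i,i+1\}$ *far*. The constraint $Y=b_i$ gives $\sqrt D\ge b/2$. With $\mathbf B$ as in (5), equation (3) yields
$$
N=\operatorname{tr}\mathbf B^3+\sum_{\text{far}}y_k^3+O(ng)D^{3/2},\qquad(1+O(ng))D=\operatorname{tr}\mathbf B^2+\sum_{\text{far}}y_k^2+p^2+q^2.
$$
By (R1), $f\ge1$. So one eigenvalue of $\mathbf B$, or one far $y_k$, is at least $(1-O(ng))\sqrt D$. By continuity it is always the top eigenvalue of $\mathbf B$. The other eigenvalue, the vector of far $y_k$, and $p,q$ all have size $O(\sqrt{ng})\sqrt D$. Moreover $\lambda=(1+O(ng))\sqrt D$.

The constraint now reads $b_i=b_iy_i+by_{i+1}+O(\sqrt{ng})\lambda$. Hence
$$
1-o(1)\le\lambda\le2/b,\qquad\Delta=o(1),\qquad y_i,y_{i+1}\ge-o(1),\qquad y_i\le1+o(1). \tag{15}
$$
By (R2) and (R3), $\lambda-2\sigma_i^-\ge\frac12$, and $\lambda-2\sigma_k^\pm\ge\frac12$ for $k<i$. So (6) preserves the bounds on $s_i^-$ and on these $s_k^\pm$. For $k>i$, the bounds follow from (R3) and Lemma 3. This closes the fourth part of the hypothesis.

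*(ii) The only nearly stationary points are the ends of the ridge.* Let $\varepsilon=\rho+\sqrt\mu+|\chi|s^2$. Identity (7) gives $Q_1=O_b(\varepsilon)$, so all $Q_k=O_b(\varepsilon)$. Hence the far $y_k$ are $O_b(\varepsilon)$, and
$$
m_iy_i(\lambda-y_i)=\tfrac12s^2+O_b(\varepsilon),\qquad h^2m_iy_{i+1}(\lambda-y_{i+1})=\tfrac12s^2+O_b(\varepsilon). \tag{16}
$$
Subtract the two equations and substitute $\lambda=y_i+hy_{i+1}-\Delta$. This gives
$$
hg\,y_{i+1}(y_i+hy_{i+1})-\Delta\,(y_i-h^2y_{i+1})=O_b(\varepsilon). \tag{17}
$$

The formula for $G_s$ gives $s\Delta=O_b(\rho+\theta)$. So either $s^2\le\rho+\theta$, or $\Delta=O_b(\sqrt{\rho+\theta})$. In the second case, (17) and then (16) show that $y_{i+1}$ and $s^2$ are $O_g(\sqrt{\rho+\theta})$.

In both cases, (16) places each of $y_i,y_{i+1}$ near $0$ or near $\lambda$. By (15), exactly one of them is near $\lambda$. Thus
$$
s^2+\|\mathbf y-\lambda\mathbf e_k\|=O_g\big(\sqrt{\rho+\theta}\big)\quad\text{for }k=i\text{ or }k=i+1. \tag{18}
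$$
We say that a calm step is *at end $i$* or *at end $i+1$* accordingly.

Consider a calm step at end $i$. There $\lambda$ and $y_i$ are $1+o(1)$, and (16) gives $y_{i+1}\ge s^2/4-O_b(\varepsilon)$. Then (17) gives $\Delta\ge gs^2/8-O_b(\sqrt\mu+\theta s^2)$. Combining this with (3) and (18),
$$
\Delta\ge-O_b(\sqrt\mu)\quad\text{and}\quad f\le f_i+O_g(\sqrt\theta)\qquad\text{at end }i. \tag{19}
$$

*(iii) Departure.* Let $t_*$ be the first step with $y_{i+1}\ge1/3$. Before $t_*$, (15) gives $2y_i-\lambda\ge0.3\lambda$. Also $\alpha_i\ge0.48$ by (R2). Hence $H_i>0$, and $s>0$ by (14).

We have $2\delta_i(2\sigma_i-\lambda)=-1+o(1)$. Adding the equations for $\alpha_i$, $\beta_i$ and $z_i$ in (6) gives
$$
\chi'\ge10+\frac{s^2}{\mu\lambda}.
$$
Every slow variable satisfies $|v'|\le O_b(1)+s^2/(\mu\lambda)\le O_b(1)\,\chi'$.

A calm step before $t_*$ is at end $i$. There $s(\Delta+2\chi)=G_s-\mu^2H_i<0$. Since $s>0$, the first bound in (19) forces $\chi\le\theta$. By (10), $\chi$ moves by $o(\theta)$ between calm steps.

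Consequently $-\theta\le\chi\le2\theta$ up to $t_*$. It follows that $t_*$ occurs within time $\theta$, and that the slow variables move by $O_b(\theta)$ until then.

Let $t_{**}$ be the first calm step at or after $t_*$. By (10), the slow variables move by a further $o(\theta)$ before $t_{**}$. This closes the induction up to $t_{**}$.

*(iv) No return.* While $1/10\le y_{i+1}\le1/3$, estimate (18) forces $\rho\ge g^{C_1}$ for an absolute constant $C_1$. One step changes $y_{i+1}$ by at most $\tau K\rho\lambda^2$. By (9), it increases $f$ by at least $\rho/\lambda$ times this change.

Crossing the interval therefore increases $f$ by $\Omega(bg^{C_1})$. In view of (R1), this is incompatible with the second bound in (19). So $t_{**}$ is at end $i+1$.

*(v) Arrival.* At end $i+1$, we have $2\sigma_i^+-\lambda=-g\lambda+O_g(\sqrt\theta)$. Calmness then gives $|s|=O_g(\mu^{5/2})\le\mu^{3/2}$.

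Rescale to $Y=b_{i+1}$, which multiplies the state by $r=b_{i+1}/b_i\le1$. Since $\omega$ has moved negligibly, (A1) follows from (i), (18) and (R1).

For the site just left, (R2) gives $M_i=\delta_i$. In terms of the value of $\chi$ before rescaling, the new quantities satisfy
$$
\hat\sigma_i+M_i=\tfrac h2+r\chi\le\tfrac12-\tfrac g4,\qquad\hat\sigma_i=\tfrac h2-r\big(\tfrac12+o(1)\big)\ge-1.
$$
By (R3), the new $\hat\sigma_{i-1}$ is $-rh/2+o(1)$, and the new $\hat\sigma_{i+1}$ is $\frac12+o(1)$. All remaining $\hat\sigma_k$, and all $M_k$ with $k\ne i$, are $o(1)$.

Finally, for $k>i$, Lemma 3 gives
$$
W_k\le\exp(-E-E/5000+K^2)\le\exp\big(-(1+10^{-4})E\big).
$$
This proves (A2) and (A3). $\square$

### B.7 Proof of Theorem 1

Apply Lemma 4, and then Lemmas 5 and 6 alternately. Either some wait lasts forever, or the trajectory arrives at site $n-1$ with depth $(1+10^{-4})^{n-2}K_X$. In the second case it waits there for at least $(1+10^{-4})^{n-2}K_X/500$ time units. By (8), this takes more than $2^{cd}$ steps, for an absolute constant $c>0$.

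It remains to bound the correlation during these steps. In every phase, each $J_k$ and $\sqrt\mu\,\sigma_k^\pm$ is $o(\sqrt D)$. By (3), $\sqrt{m_k}\,|y_k|$ and $|s_k^\pm|$ are at most $\sqrt D$. So every site coordinate of $\mathbf u$ is at most $(1/\sqrt2+o(1))\sqrt D$ in absolute value.

In parts (i) and (ii) of Lemma 4 we have $\omega=o(X)$, so $|p|,|q|\le(2/\sqrt5+o(1))\sqrt D$. In all later phases, $p$ and $q$ are $o(\sqrt D)$. Since $2/\sqrt5<0.9$, we conclude that $\operatorname{corr}(\mathbf w_t)\le0.9$ for all $t\le2^{cd}$. $\square$
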